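# DETOUR SAMPLING: PER-TOKEN ACCURACY IN A LENGTH-INDEPENDENT NUMBER OF STEPS FOR METRIC-PATH DISCRETE FLOWS WITH AN EXACT DENOISER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discrete flow models on metric-induced paths generate thousands of tokens in a few dozen network evaluations, but the available error bound needs more steps than there are tokens. The arguments that give length-independent per-token bounds for diffusion models do not apply, because a metric path need not reverse any noising process. We show that every metric path with distinct Euclidean embeddings is a *difference* of two diffusions. This leads to the detour sampler, a training-free sampler that leaves the path along one diffusion and returns along the other.

We prove three guarantees for an exact denoiser, a fixed stopping level and an arbitrary data distribution. None depends on the sequence length.

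- With $K$ expected evaluations, the log-likelihood of every sequence falls short by at most $\widetilde O(K^{-1/2})$ per token, with a codebook-dependent constant.
- Uniform detours reach per-token forward KL $\varepsilon$ in $O(\varepsilon^{-5})$ expected evaluations. The constant is exponential in the speed of the path but independent of the vocabulary size.
- On sufficiently fine grid codebooks, a variant has small per-token reverse KL, and hence small transport error for data that satisfy a transport inequality.

## 1 INTRODUCTION

Metric-path discrete flow models (Shaul et al., 2025) move each token toward its target through nearby entries of a codebook. They underlie recent image and video generators (Wang et al., 2026; Deng et al., 2026). These models are sampled with $K=4$ to $32$ network evaluations (NFE), whether the sequence length $N$ is in the thousands or the tens of thousands.

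Anonymous (2026) proposed to improve such samplers by choosing, among all rates that generate the path, the one with minimal travel. Their total variation bound is of order $N^2/K$, so it is silent when $K\ll N$. They also suggested that a small *landing error*, meaning a deviation from the prescribed path, can pay off at low NFE. This leaves open whether a metric-path model can be sampled to a given accuracy per token with a budget that does not grow with $N$.

For masked, uniform and Gaussian diffusion the answer is yes in forward KL (Chen et al., 2025; Dmitriev et al., 2026a; Benton et al., 2024). There each state is a noisier copy of the next, so information about the data only accumulates and the errors of successive steps telescope. *A metric path can forget.* It may reveal a feature of the data and later erase it (Section 3.2), and then that argument fails.

We remove this obstacle by using landing errors on purpose. A metric path has a generator that does not depend on the target, although some of its rates are negative (Lemma 1). The positive part adds noise and the negative part removes it. The *detour sampler* runs the two parts in turn. In between it queries the denoiser off the path, where the denoiser is not the posterior of the current state. The main step of the analysis shows that the resulting error cancels to first order against a gain in the noising phase, for every data distribution (Proposition 1).

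All results assume an exact denoiser and count evaluations in expectation. None assumes a Lipschitz posterior.

- For every codebook with distinct Euclidean embeddings and every $\varepsilon>0$, a budget depending only on the codebook and $\varepsilon$ gives $\widehat p(x)\ge e^{-\varepsilon N}\pi(x)$. This holds for every length $N$, data distribution $\pi$ and sequence $x$ (Theorem 1 and Corollary 1).
- For any tokenwise path of speed at most $\Lambda$ from the uniform source, $O(\Lambda^7e^{3\Lambda}\varepsilon^{-5})$ evaluations give forward KL at most $\varepsilon N$, whatever the vocabulary size (Theorem 2).
- On a grid codebook with $Q$ levels per coordinate, a variant has per-token reverse KL $O(K^{-1/7}+K/Q)$. The constant is polynomial in the embedding dimension and the stopping level (Theorem 3).

To our knowledge, these are the first length-independent guarantees for metric paths.

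## 2 Preliminaries

### 2.1 Tokenwise paths and denoisers

Let $\pi$ be any distribution on $[S]^N$. A tokenwise path is a family of stochastic matrices $P_t(a,b)>0$, where $a$ is the clean token and $b$ the noisy one. Its marginals are

$$p_t(x)=\sum_{a\in[S]^N}\pi(a)\prod_{i=1}^N P_t(a^i,x^i).$$

Fix a level and drop $t$. Write $\mu_x$ for the posterior of the clean sequence $A$ given $x$. One evaluation of the exact denoiser returns all its marginals $\mu_x^i$.

Let $w^i$ be the law of $A^i$ given the other noisy tokens $x^{\bar\imath}$. Then $r^i=w^iP$ is the law of the $i$-th noisy token given $x^{\bar\imath}$. Neither depends on $x^i$. Bayes' rule gives $\mu_x^i(a)=w^i(a)P(a,x^i)/r^i(x^i)$, so one evaluation determines every $r^i$. It also gives, for any matrix $\widetilde P$,

$$\mathbb E_{\mu_x}\frac{\widetilde P(A^i,x^i)}{P(A^i,x^i)}=\frac{(w^i\widetilde P)(x^i)}{r^i(x^i)}.\tag{1}$$

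Let $B\ge1$ bound $\log[P_t(a,b)/P_t(a,b')]$ along the path. For an $S\times S$ matrix $H$, define

$$\|H\|=\max\Big\{\max_b\sum_{b'}|H(b,b')|,\ \ \sup_{t,a,b}\sum_{b'}\frac{P_t(a,b')}{P_t(a,b)}|H(b',b)|\Big\}.$$

This is a supremum of operator norms, so it is submultiplicative, and $|P_tH|\le\|H\|P_t$ entrywise. For a rate matrix, it bounds the jump intensity of the chain and of its reversal.

### 2.2 Metric-path discrete flow models

Given distinct embeddings $e_b\in\mathbb R^m$ and $d(a,b)=|e_a-e_b|^2$, the metric path is

$$P_\beta(a,b)=\frac{e^{-\beta d(a,b)}}{\sum_{b'}e^{-\beta d(a,b')}},\qquad 0\le\beta\le\beta_\star,\tag{2}$$

where $\beta_\star$ is the stopping level. Write $d_{\min}$ and $d_{\max}$ for the extreme values of $d$ on distinct tokens. We may take $B=\max(1,\beta_\star d_{\max})$.

## 3 Problem and Motivation

### 3.1 Accuracy per token

A budget independent of $N$ calls for errors measured per token. For a target $p$ and an output law $\widehat p$, we use

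$$\frac1N\max_x\log\frac{p(x)}{\widehat p(x)},\qquad \frac1N\mathrm{KL}(p\|\widehat p),\qquad \frac1N\mathrm{KL}(\widehat p\|p).$$

The first bounds the second, which is the excess log-perplexity of the sampler. Both measure coverage. The third measures quality, since it penalizes outputs that are unlikely under the target.

### 3.2 The forgetting bottleneck

On the real line, place one token at each of $\pm1$, then $n$ tokens within $1/n$ of $0$, and $n^2$ tokens within $1/n$ of each of $\pm3$. Let $\beta=s\log n$ and let the clean token be $+1$. Up to factors $1+o(1)$, the groups at $+3,+1,0,-1,-3$ have weights

$$n^{2-4s},\quad 1,\quad n^{1-s},\quad n^{-4s},\quad n^{2-16s}.$$

For large $n$, the noisy token is near $+3$ at $s=1/6$ and near $0$ at $s=2/3$. By symmetry, the earlier state reveals the sign of the clean token and the later state hides it. Markov kernels contract total variation, so no noising process leads from the later state to the earlier one.

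## 4 Detour Sampler

### 4.1 Metric paths as signed diffusions

**Lemma 1 (Signed generator).** *For the path (2) and $\beta>0$, the matrix $P_\beta$ is invertible. With $G_\beta=P_\beta^{-1}\partial_\beta P_\beta$, the function $\beta\mapsto\beta G_\beta$ extends analytically to $[0,\infty)$.*

Consider any path with $\dot P_t=P_tG_t$, where the rows of $G_t$ sum to zero, as they do in Lemma 1. Splitting the off-diagonal entries by sign gives rate matrices $G_t^\pm$ with $G_t=G_t^+-G_t^-$. The path is then generated by the conditional rate

$$R_t(b'\mid b,a)=G_t^+(b,b')+G_t^-(b',b)\frac{P_t(a,b')}{P_t(a,b)}.\tag{3}$$

The first term is noise that ignores the target. The second reverses the noise $G_t^-$. Diffusion models are the case $G_t^+=0$.

We say that a path has **signed travel** $\mathcal T$ if it is parametrized by $t\in[0,\mathcal T]$ so that

$$\|G_t^\pm\|\le1,\qquad \|G_t-G_s\|\le|t-s|.\tag{4}$$

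A token following (3) then makes at most $2\mathcal T$ jumps in expectation.

### 4.2 Leaving the path and returning

A detour moves from a level $P_-$ to the next level $P$ using two rate matrices $U$ and $L$.

**Algorithm 1** (One detour, with step size $h\le1$)

1. Update every token independently by the kernel $e^U$.
2. Draw $\tau\sim\mathrm{Exp}(1)$ and set $u\leftarrow\tau$.
3. While $u>0$:
   - Set $s\leftarrow\min(u,h)$.
   - Evaluate the level-$P$ denoiser at the current state $x$ and compute every $r^i$.
   - In parallel, redraw token $i$ with probability proportional to $r^i(b)\,e^{sL}(b,x^i)$.
   - Set $u\leftarrow u-s$.

The detour sampler starts from uniform noise and makes $J$ detours. Its expected NFE is at most $J(1+1/h)$.

To analyze a detour, fix an output $x$ and trace it backward:

- Let $X_u$ start at $X_0=x$, with its tokens moving independently at rates $L$.
- Let $\tau\sim\mathrm{Exp}(1)$ be independent of this chain, and draw $A\sim\mu_{X_\tau}$.
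- Draw $Y$ with probability proportional to $p_-(y)\prod_ie^U(y^i,X_\tau^i)$.

**Proposition 1 (One detour).** *Suppose that $\|L\|\le1$ and the denoiser is exact. If Algorithm 1 maps a positive law $\widehat p_-$ to $\widehat p$, then for every $x$,*

$$\log\frac{p(x)}{\widehat p(x)}\le\mathbb E\log\frac{p_-(Y)}{\widehat p_-(Y)}+\mathbb E\sum_{i=1}^N\rho(A^i,X_\tau^i)+3NB\|L\|h,\tag{5}$$

*where, entrywise,*

$$\rho=\frac{PL}{P}-\log\frac{P_-e^U}{P}.\tag{6}$$

The residual $\rho$ involves one token and does not depend on the data. Its first term is the cost of using the denoiser off the path, accumulated over the whole return trip. Its second term is a gain from the noising phase, collected at the turning point. An exponential duration makes these two averages use the same law. They can therefore cancel even when the posterior changes abruptly during the detour.

## 5 Theoretical Analysis

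**Theorem 1 (Pointwise likelihood).** *There is an absolute constant $C_0$ with the following property. Take a path with signed travel $\mathcal T$, an integer $J\ge C_0\mathcal T$ and $\delta=\mathcal T/J$. Let detour $j$ end at level $t=j\delta$, with $U=\delta G_t^+$ and $L=\delta G_t^-$. With the exact denoiser, for every $N$, $\pi$ and $x$,*

$$\frac1N\log\frac{p_{\mathcal T}(x)}{\widehat p(x)}\le\max_{a,b}\log\big(SP_0(a,b)\big)+\frac{C_0\mathcal T^2}{J}+3B\mathcal Th.\tag{7}$$

The three terms come from initialization, landing errors and stale evaluations. Longer detours leave more evaluations for each return trip, but stray further from the path. Balancing the two effects gives the following.

**Corollary 1 (Every metric path).** *Fix a codebook with distinct embeddings and a stopping level $\beta_\star$. There are $C$ and $K_0$, depending only on these, such that for $K\ge K_0$ a detour sampler with at most $K$ expected evaluations of the exact denoiser satisfies*

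$$\widehat p(x)\ge p_{\beta_\star}(x)e^{-\varepsilon_KN}\ge\pi(x)\exp\!\big[-(\varepsilon_K+Se^{-\beta_\star d_{\min}})N\big],\qquad \varepsilon_K=\frac{C(\log K)^{3/2}}{\sqrt K},$$

*for every $N$, $\pi$ and $x$. For products of a fixed digit alphabet at fixed $\beta_\star$, both $C$ and $K_0$ are polynomial in $\log S$.*

The signed travel can be large when $P_\beta$ is ill-conditioned. The next result avoids inversion by making every detour along uniform noise.

**Theorem 2 (Any vocabulary).** *Let $(P_t)_{t\in[0,1]}$ satisfy $P_0\equiv1/S$ and $|\partial_t\log P_t|\le\Lambda$, with $\Lambda\ge1$. For every $\varepsilon\in(0,1]$, a detour sampler with $O(\Lambda^7e^{3\Lambda}\varepsilon^{-5})$ expected evaluations of the exact denoiser satisfies*

$$\mathrm{KL}(p_{t=1}\|\widehat p)\le\varepsilon N$$

*for every $N$ and $\pi$. The implied constant is absolute.*

The minimal jump intensity of Anonymous (2026) is $[-\partial_t\log P_t]_+$. The hypothesis thus says that this intensity is bounded for the path and for its time reversal. The metric path satisfies it with $\Lambda=\max(1,\beta_\star d_{\max})$, even if $d$ is not Euclidean.

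## 6 Sample Quality on Fine Grids

Coverage does not prevent a sampler from also producing poor outputs. We can control these when tokens are able to travel short distances.

**Setup.** Let the codebook consist of the centers of the $S=Q^m$ equal cubic cells of $[0,1]^m$, as for pixel values or scalar quantizers. Let $\beta=t\beta_\star$, with $t\in[0,1]$ and $\beta_\star\ge1$.

Write $\gamma$ for the standard Gaussian law and $F$ for the coordinatewise normal distribution function. A point $y\in\mathbb R^m$ represents the token $\mathrm{tok}(y)$ whose cell contains $F(y)$. Define

$$\ell_t(a,y)=-\beta|F(y)-e_a|^2-\log\int_{[0,1]^m}e^{-\beta|z-e_a|^2}dz.$$

Let $O_s(y,\cdot)=\mathcal N(e^{-s}y,(1-e^{-2s})I)$. For an integer $k\ge2$, set

$$J=k^3,\qquad \delta=k^{-2},\qquad n=\delta^{-2},\qquad h=\delta^3.$$

**Algorithm 2.** Start from $Y\sim\gamma$ on $(\mathbb R^m)^N$. For $t=1/J,\dots,1$:

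1. Apply $O_\delta$ to every $Y^i$, and set $D\leftarrow0$.
2. Run independent unit-rate Poisson clocks $0,\dots,N$ for an independent exponential time $\tau$ of mean $n$.
   - When clock $i\ge1$ rings, apply $O_h$ to $Y^i$ and set $D^i\leftarrow e^{-h}(1-\delta)D^i$.
   - When clock $0$ rings, evaluate the level-$t$ denoiser at $\mathrm{tok}(Y)$. Compute $g^i=\sum_a\mu^i(a)\nabla\ell_t(a,Y^i)$, and add $2hg$ to both $Y$ and $D$.
3. Set $Y\leftarrow Y-D$.

Return $X=\mathrm{tok}(Y)$.

Tokens move independently between evaluations, and the expected NFE is $K=Jn=k^7$. Each evaluation triggers a short deterministic move, whose gain in likelihood follows from Jensen's inequality. The variable $D$ records the part of these moves that the noise has not yet absorbed.

**Theorem 3 (Reverse KL).** *On this codebook, with the exact denoiser, for every $N$ and $\pi$,*

$$\frac1N\mathrm{KL}(\widehat p\|p_{\beta_\star})\le\varepsilon:=C\Big(K^{-1/7}+\frac KQ\Big),$$

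*where $C$ is polynomial in $m$ and $\beta_\star$.*

**Corollary 2 (Transport error).** *In this setting, $X$ can be coupled to a sequence $A$ in the support of $\pi$ such that*

$$\mathrm{KL}(\mathrm{law}(A)\|\pi)\le\varepsilon N,\qquad \frac1N\mathbb E\sum_id(X^i,A^i)\le\frac{m+4\varepsilon}{\beta_\star}.$$

*Let $\mathrm{OT}_c$ be the transport cost for $c(x,y)=\sum_i\sqrt{d(x^i,y^i)}$. If $\pi$ satisfies $\mathrm{OT}_c(\nu,\pi)^2\le\alpha N\,\mathrm{KL}(\nu\|\pi)$ for all $\nu$, then*

$$\frac1N\mathrm{OT}_c(\widehat p,\pi)\le\sqrt{\alpha\varepsilon}+\sqrt{(m+4\varepsilon)/\beta_\star}.$$

## 7 Conclusion

With an exact denoiser, length-independent per-token accuracy does not require a noising process. Short detours give pointwise coverage on every metric path with distinct Euclidean embeddings, and sample quality on fine grids.

The results have limits. The constants are too large to certify current models at $K=4$, and we ran no experiments. We do not claim that the exponents are optimal, or that detours are necessary. The proofs use the denoiser at inputs that are atypical in training. Our method leaves open both reverse KL on coarse codebooks and polynomial dependence on $\Lambda$ in Theorem 2.

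## REFERENCES

Anonymous. Minimal travel sampling for metric-path discrete flow models. Submitted to ICLR 2027, 2026.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 2021.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

S. Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

H. Deng et al. Uniform discrete diffusion with metric path for video generation. *ICLR*, 2026.

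D. Dmitriev, Z. Huang, and Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008, 2026a.

D. Dmitriev, Z. Huang, and Y. Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026b.

W. Guo, M. Tao, and Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. arXiv:2407.16936, 2024.

X. Guo, J. Zhang, and L. Zhou. The activity geometry of discrete generative sampling. arXiv:2611.32380, 2026.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

A. Nitanda, D. Bu, Y. Lyu, and T. Veeravalli. Slowly annealed Langevin dynamics: Theory and applications to training-free guided generation. arXiv:2605.07950, 2026.

J. Piilo, S. Maniscalco, K. Härkönen, and K.-A. Suominen. Non-Markovian quantum jumps. *Phys. Rev. Lett.*, 2008.

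N. Shaul et al. Flow matching with general discrete paths: A kinetic-optimal perspective. *ICLR*, 2025.

J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, and S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. *ICML*, 2015.

S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

Z. Wan et al. Corrected samplers for discrete flow models. arXiv:2601.22519, 2026.

J. Wang et al. FUDOKI: Discrete flow-based unified understanding and generation via kinetic-optimal velocities. *NeurIPS* 38, 2026.

R. W. Wolff. Poisson arrivals see time averages. *Operations Research*, 1982.

Y. Xu et al. Restart sampling for improving generative processes. *NeurIPS*, 2023.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

W. Yuan, S. Jeong, and A. Aghazadeh. On the error-correcting effects of stochasticity in discrete diffusion. arXiv:2605.26582, 2026.

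## A Related Work

**Discrete flows and diffusions.** Anonymous (2026) and Guo et al. (2026) study travel and jump activity on metric paths. Wan et al. (2026) obtain total variation guarantees for mixture paths with $N^{3/2}$ to $N^2$ steps. The forward KL bounds of Chen et al. (2025), Dmitriev et al. (2026a,b) and Chen & Wang (2026) have the better rate $\widetilde O(1/K)$ per token, but need a noising process.

For Gaussian diffusion, $\widetilde\Theta(\sqrt N)$ queries to approximate scores are optimal in total variation (Xun & Price, 2026; Chen et al., 2026). Xun and Price's lower bound also holds in Wasserstein distance, using scores that are wrong at atypical inputs. It therefore does not conflict with Theorem 3, and it indicates that our denoiser assumption matters there.

**Samplers that add noise.** Alternating noising and denoising appears in the proximal sampler (Lee et al., 2021) and in restart methods (Xu et al., 2023; Yuan et al., 2026). Our inner step is the leave-one-out update of Dmitriev et al. (2026b), used here with a denoiser that was trained for a different path. Paying for annealing through entropy dissipation, as in Theorems 2 and 3, is related to the action bounds of Guo et al. (2024) and Nitanda et al. (2026).

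**Other tools.** Realizing negative rates by reversed jumps, as in (3), goes back to Piilo et al. (2008). The polynomial filtration in Lemma 1 comes from flat limits of kernel matrices (Barthelmé & Usevich, 2021). We also use the variational bound of Sohl-Dickstein et al. (2015), exponential times as time averages (Wolff, 1982), and a virtual iterate as in error feedback (Stich et al., 2018).

## B Proofs

We repeatedly use the following identity. If $\tau$ is exponential with mean $n$ and independent of a process $Z$, then

$$\mathbb E\int_0^\tau f(Z_u)\,du=n\,\mathbb Ef(Z_\tau).\tag{8}$$

### B.1 Proof of Lemma 1

Let $W(a,b)=e^{2\beta\langle e_a,e_b\rangle}$ and expand $W=\sum_k\beta^kW_k$. Each $W_k$ is a positive multiple of the Gram matrix of the tensors $e_a^{\otimes k}$. It is thus positive semidefinite, and its range consists of the homogeneous polynomials of degree $k$ restricted to the codebook.

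Let $V_k\subseteq\mathbb R^S$ be the restrictions of polynomials of degree at most $k$, with $V_{-1}=0$. The embeddings are distinct, so $V_{S-1}=\mathbb R^S$. Hence $W$ is positive definite for $\beta>0$.

Let $\Pi_j$ project orthogonally onto $V_j\cap V_{j-1}^\perp$. Since $\Pi_jW_k=0$ for $k<j$, we have $W=EH$, where

$$E=\sum_j\beta^j\Pi_j,\qquad H=\sum_j\sum_{k\ge j}\beta^{k-j}\Pi_jW_k.$$

At $\beta=0$, the matrix $H=\sum_j\Pi_jW_j$ is block triangular, with diagonal blocks $\Pi_jW_j\Pi_j$. A vector $v$ in the range of $\Pi_j$ with $v^\top W_jv=0$ is orthogonal to $V_j$, so it vanishes. These blocks are therefore invertible, and $H$ is analytic and invertible on $[0,\infty)$.

Now write $P_\beta=DEM$, where

$$M=H\operatorname{diag}(e^{-\beta|e_b|^2}),\qquad D=\operatorname{diag}(1/z(a)),\qquad z(a)=\sum_be^{\beta(2\langle e_a,e_b\rangle-|e_b|^2)}.$$

This proves invertibility for $\beta>0$, and it gives

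$$\beta G_\beta=M^{-1}\Big[E^{-1}(\beta D^{-1}D')E+\sum_jj\Pi_j\Big]M+\beta M^{-1}M'.$$

Near zero, $\beta D^{-1}D'=\sum_{k\ge1}\beta^k\operatorname{diag}(c_k)$. Here $c_k(a)$ is a multiple of the $k$-th cumulant of $2\langle e_a,e_b\rangle-|e_b|^2$ for uniform $b$, so $c_k\in V_k$. Multiplication by $c_k$ maps $V_l$ into $V_{k+l}$. Every nonzero block $\beta^{k+l-j}\Pi_j\operatorname{diag}(c_k)\Pi_l$ thus has $j\le k+l$, and there is no pole at zero. □

### B.2 Proof of Proposition 1

Let $q$ and $\widehat q$ be the laws obtained from $p_-$ and $\widehat p_-$ by applying $e^U$ to every token. Put $\kappa=\|L\|$ and $\phi=\log p$, and let $\mathcal L$ be the generator of $X_u$. By (1), and because the rows of $L$ sum to zero,

$$\sigma(z):=\sum_i\frac{(r^iL)(z^i)}{r^i(z^i)}=\mathbb E_{\mu_z}\sum_i\frac{PL}{P}(A^i,z^i),\qquad \mathcal L\phi(z)=\sum_i(L\log r^i)(z^i).$$

Each $r^i$ is a mixture of rows of $P$. Hence $|r^iL^k|\le\kappa^kr^i$, and $\log r^i$ has oscillation at most $B$. The latter gives $|L^k\log r^i|\le\kappa^kB/2$ for $k\ge1$.

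**Step 1: a variational bound.** Given $\tau$, evaluations occur at the positive times $u=\tau,\tau-h,\dots$, with step lengths $s=\min(u,h)$. Write $\widehat p(x)$ as a sum over trajectories, use the chain $X$ as an importance distribution, and apply Jensen's inequality. The factors $e^{sL}$ cancel, leaving

$$\log\widehat p(x)\ge\mathbb E\log\widehat q(X_\tau)-\mathbb E\sum_u\sum_i\log\frac{(r^ie^{sL})(X_u^i)}{r^i(X_{u-s}^i)},\tag{9}$$

where $r^i$ is evaluated at $X_u$.

**Step 2: one evaluation.** Fix $u$. Since $s\kappa\le1$,

$$\log\frac{(r^ie^{sL})(X^i_u)}{r^i(X_u^i)}\le s\frac{(r^iL)(X^i_u)}{r^i(X^i_u)}+s^2\kappa^2.$$

The function $r^i$ depends only on the other tokens, so it is independent of the trajectory of token $i$. Condition on it and apply Dynkin's formula twice:

$$\mathbb E\big[\log r^i(X_u^i)-\log r^i(X_{u-s}^i)\big]\le s\,\mathbb E(L\log r^i)(X_u^i)+s^2\kappa^2B/4.$$

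The evaluation at $u$ therefore contributes at most $sf(u)+Ns^2\kappa^2(1+B/4)$ to the sum in (9), where

$$f(u)=\mathbb E(\sigma+\mathcal L\phi)(X_u),\qquad |f|\le N\kappa(1+B/2).$$

**Step 3: averaging over the duration.** We have $\mathbb E\sum_us^2\le h$, and

$$\mathbb E\sum_usf(u)=\int_0^\infty\omega(u)f(u)\,du,\qquad \omega(u)=\frac{e^{-u}\min(u,h)}{1-e^{-h}}.$$

Both $\omega$ and $e^{-u}$ integrate to one, and $\omega(u)\ge e^{-u}\min(u/h,1)$. Their $L^1$ distance is thus at most $h$. By (8) and Dynkin's formula,

$$\int_0^\infty e^{-u}f(u)\,du=\mathbb E\sigma(X_\tau)+\mathbb E\phi(X_\tau)-\phi(x).$$

Substitute into (9) and use $\kappa\le1\le B$ to get

$$\log\frac{p(x)}{\widehat p(x)}\le\mathbb E\Big[\log\frac p{\widehat q}+\sigma\Big](X_\tau)+3NB\kappa h.\tag{10}$$

**Step 4: the noising phase.** We have $q(z)/p(z)=\mathbb E_{\mu_z}\prod_i(P_-e^U/P)(A^i,z^i)$. Jensen's inequality gives

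$$\log\frac{p(z)}{q(z)}+\sigma(z)\le\mathbb E_{\mu_z}\sum_i\rho(A^i,z^i).\tag{11}$$

Also $\widehat q(z)/q(z)=\mathbb E[\widehat p_-(Y)/p_-(Y)\mid X_\tau=z]$, so

$$\log\frac{q(z)}{\widehat q(z)}\le\mathbb E\Big[\log\frac{p_-(Y)}{\widehat p_-(Y)}\,\Big|\,X_\tau=z\Big].$$

Adding these two inequalities and inserting the result in (10) proves (5). □

### B.3 Proof of Theorem 1 and Corollary 1

Fix $t=j\delta$. Then $P_{t-s}=P_t\Phi_s$, where $\Phi_0=I$ and $\Phi_s'=-\Phi_sG_{t-s}$. By (4) and submultiplicativity,

$$\Phi_\delta e^U=\big(I-\delta G_t+O(\delta^2)\big)\big(I+\delta G_t^++O(\delta^2)\big)=I+L+O(\delta^2).$$

The remainders are measured in $\|\cdot\|$, with absolute constants. Hence $P_-e^U/P=1+PL/P+O(\delta^2)$ entrywise, and $|PL/P|\le\delta$. For $C_0$ large and $\delta\le1/C_0$, this gives $\rho\le C_0\delta^2$.

By Proposition 1, each detour increases $N^{-1}\max_x\log(p/\widehat p)$ by at most $C_0\delta^2+3B\delta h$. Its initial value is at most $\max\log(SP_0)$. Summing over the detours proves (7).

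For the corollary, start at $\beta_0=\beta_\star/K$ and use the time $t=\lambda\log(\beta/\beta_0)$. The generator becomes $\beta G_\beta/\lambda$. By Lemma 1, condition (4) holds for a $\lambda$ depending only on the codebook and $\beta_\star$. Thus $\mathcal T=\lambda\log K$, and the first term of (7) is at most $B/K$.

Choose $J=\lceil\sqrt{K\log K}\rceil$ and $1/h=\lfloor K/J\rfloor-1$. For large $K$, Theorem 1 gives the first inequality with $C=O(\lambda^2+B\lambda+B)$. The second follows from

$$p_{\beta_\star}(x)\ge\pi(x)\prod_iP_{\beta_\star}(x^i,x^i),\qquad P_{\beta_\star}(a,a)\ge(1+Se^{-\beta_\star d_{\min}})^{-1}.$$

For a product of $m$ digits, $P_\beta$ is a tensor power, and $G_\beta$ and $G_\beta^\pm$ are sums of $m$ one-digit matrices. So $\lambda$ and $B$ are $O(m)=O(\log S)$. □

### B.4 Proof of Theorem 2

Use the levels $j/J$ and $U=L=\delta(S^{-1}\mathbf 1\mathbf 1^\top-I)$. Put $M=e^\Lambda$ and $\Delta=\Lambda/J$. Then $1/(SP_t)\le M$ and $\|L\|\le2M\delta$, and we may take $B=2\Lambda$. The parameters chosen below satisfy $2M\delta\le1$ and $\Delta\le1$. In this proof, $C$ denotes absolute constants.

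We track

$$\mathcal R=\sup_\nu\Big\{\mathbb E_\nu\log\frac p{\widehat p}-\mathrm{KL}(\nu\|p)\Big\}.$$

It starts at zero and dominates $\mathrm{KL}(p\|\widehat p)$.

Fix a detour and a law $\nu$, and start the backward chain from $X_0\sim\nu$. Let $\nu_u$ be the law of $X_u$, and $\nu_u^i$ the conditional law of its $i$-th token given the others. Define

$$\mathcal I=\mathbb E\sum_i\mathrm{KL}(\nu_\tau^i\|r^i),\qquad \bar\rho=\mathbb E\sum_i\rho(A^i,X_\tau^i).$$

**Step 1: dissipation.** For $u>0$, the inequality $\log z\le z-1$ gives

$$\frac d{du}\mathrm{KL}(\nu_u\|p)=\delta\,\mathbb E\sum_{i,b}\Big(\frac1S-\nu_u^i(b)\Big)\log\frac{\nu_u^i(b)}{r^i(b)}\le\mathbb E\sigma(X_u)-\delta\,\mathbb E\sum_i\mathrm{KL}(\nu^i_u\|r^i).$$

The kernel producing $Y$ maps $q$ to $p_-$. Data processing, convexity, (8) and (11) therefore yield

$$\mathrm{KL}(\mathrm{law}(Y)\|p_-)\le\mathbb E\,\mathrm{KL}(\nu_\tau\|q)\le\mathrm{KL}(\nu\|p)-\delta\mathcal I+\bar\rho.$$

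Let $\mathcal R_-$ be the value of $\mathcal R$ before the detour. Averaging (5) over $\nu$ gives

$$\mathbb E_\nu\log\frac p{\widehat p}-\mathrm{KL}(\nu\|p)\le\mathcal R_-+2\bar\rho-\delta\mathcal I+CN\Lambda M\delta h.\tag{12}$$

**Step 2: the residual.** We have $PL/P=\delta(1/(SP)-1)$ and

$$\log\frac{P_-e^L}{P_-}\ge\delta\Big(\frac1{SP_-}-1\Big)-\frac{M^2\delta^2}2.$$

Also $|1/(SP)-1/(SP_-)|\le M\Delta$ and $\log(P/P_-)\le1-P_-/P+\Delta^2$. Together these give

$$\rho\le1-P_-/P+C(\Delta^2+M^2\delta^2).$$

By (1), the posterior average of $1-P_-/P$ is the function $1-w^iP_-/r^i$, evaluated at token $i$. This function has mean zero under $r^i$ and is bounded by $2\Delta$. By Pinsker's inequality, its mean under $\nu_u^i$ is at most

$$2\Delta\sqrt{2\,\mathrm{KL}(\nu^i_u\|r^i)}\le\frac\delta2\mathrm{KL}(\nu^i_u\|r^i)+\frac{4\Delta^2}\delta.$$

Hence $2\bar\rho\le\delta\mathcal I+CN(\Delta^2/\delta+M^2\delta^2)$.

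**Step 3: parameters.** Insert this in (12), take the supremum over $\nu$, and sum over the detours:

$$\frac{\mathcal R}N\le C\Big(\frac{\Lambda^2}{J\delta}+JM^2\delta^2+J\Lambda M\delta h\Big).$$

Choose

$$\delta=\frac{\varepsilon^2}{\Lambda^2M^2},\qquad J=\Big\lceil\frac{\Lambda^2}{\varepsilon\delta}\Big\rceil,\qquad h=\frac{\varepsilon^2}{\Lambda^3M}.$$

Each term in parentheses is at most $2\varepsilon$, and $J(1+1/h)\le4\Lambda^7M^3\varepsilon^{-5}$. Rescaling $\varepsilon$ by an absolute constant completes the proof. □

### B.5 Proof of Theorem 3

Here $C$ denotes quantities polynomial in $m$ and $\beta_\star$. Let $\Omega=\Delta-y\cdot\nabla$ be the generator of $O_s$, and write $\operatorname{div}_\gamma v=\operatorname{div}v-y\cdot v$.

**Step 1: one-token estimates.** Set $\bar\ell_t(a,y)=\log[SP_t(a,\mathrm{tok}(y))]$. Rounding to a cell center changes a squared distance by at most $m/Q$. Applying this to the exponent and to the normalizer gives

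$$|\ell_t-\bar\ell_t|\le\eta:=2m\beta_\star/Q.$$

The derivatives of $F$ decay faster than any polynomial. Thus any product of one to four operators $\partial_l$ or $y_l\partial_l$, applied to $\ell_t$ or $\partial_t\ell_t$, is bounded by $C$. This has two consequences.

- The function $\xi_t=\Omega\ell_t+|\nabla\ell_t|^2$ is bounded by $C$, and so are $\nabla\xi_t$, $\Omega\xi_t$ and $\partial_t\xi_t$.
- Every function $\psi=\log\sum_ac_ae^{\ell_t(a,\cdot)}$, with $c_a\ge0$ not all zero, satisfies $|\Omega^2\psi|\le C$.

There is also a smooth velocity $v=v_t(a,y)$ with $|v|\le C$ and

$$\partial_t\ell_t+\operatorname{div}_\gamma v+v\cdot\nabla\ell_t=0.\tag{13}$$

It suffices to construct it in one coordinate. Let $\varrho(z)\propto e^{-\beta(z-e_a)^2}$ be the density on $[0,1]$, and put

$$j(z)=-\int_0^z\partial_t\varrho=\int_z^1\partial_t\varrho,\qquad v=\frac{j(F)}{\varrho(F)F'}.$$

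Then (13) is the continuity equation. Since $|\partial_t\log\varrho|\le\beta_\star$ and $\varrho$ is unimodal, $|j|\le\beta_\star\varrho$. When $\min(z,1-z)\le1/\beta_\star$, the bound $|(\log\varrho)'|\le2\beta_\star$ gives $|j|\le e^2\beta_\star\min(z,1-z)\varrho$. In both cases $|j|\le C\min(z,1-z)\varrho$. The Gaussian bound $\min(F,1-F)\le\sqrt{\pi/2}\,F'$, with $\pi$ here the numerical constant, now gives $|v|\le C$.

**Step 2: a potential.** For a random pair $(Y,A)$, define

$$\mathcal G_t(Y,A)=\mathrm{KL}(\mathrm{law}(Y,A)\|\gamma\otimes\pi)-\mathbb E\sum_i\ell_t(A^i,Y^i),\qquad \Xi_t(Y,A)=\mathbb E\sum_i\xi_t(A^i,Y^i).$$

Put $\Psi_t=\mathcal G_t+\delta\,\Xi_t$ and

$$\phi_t(y)=\log\sum_a\pi(a)e^{\sum_i\bar\ell_t(a^i,y^i)}.$$

The map $\mathrm{tok}$ sends $e^{\phi_t}\gamma$ to $p_t$. Data processing and the Gibbs variational inequality give

$$\mathrm{KL}(\mathrm{law}(\mathrm{tok}\,Y)\|p_t)\le\mathrm{KL}(\mathrm{law}(Y)\|\gamma)-\mathbb E\phi_t(Y)\le\mathcal G_t(Y,A)+\eta N.\tag{14}$$

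**Step 3: the noising phase.** Keep $A$ fixed and evolve $Y_u$ by $O_u$ for $u\in[0,\delta]$. Let the level increase from $t$ at speed $\omega=1/(J\delta)$.

By de Bruijn's identity (Bakry et al., 2014), the KL term of $\mathcal G$ has derivative $-I$. Here $I$ is the Fisher information of $Y_u$ given $A$, relative to $\gamma$ and averaged over $A$. For smooth fields $f$ with $f$ and $\operatorname{div}_\gamma f$ bounded, integration by parts and completing the square give

$$-I\le\mathbb E\sum_i\big(2\operatorname{div}_\gamma f+|f|^2\big)(A^i,Y_u^i).$$

Take $f=\nabla\ell-\omega v/2$. The other term of $\mathcal G$ has derivative $-\mathbb E\sum_i(\Omega\ell+\omega\partial_t\ell)$. Using (13), we obtain

$$\frac{d\mathcal G}{du}\le\Xi+\frac{\omega^2}4\mathbb E\sum_i|v|^2.$$

During this phase $\Xi$ changes by at most $CN(\delta+1/J)$. Since $1/(J^2\delta)=\delta^2$ and $1/J\le\delta$, integration gives

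$$\mathcal G_{t+1/J}(Y_\delta,A)\le\Psi_t(Y_0,A)+CN\delta^2.\tag{15}$$

**Step 4: likelihood gained on the return trip.** Fix the new level. Let $Y_0$ now denote the state at the start of the return trip, and let $\mathcal A$ be the generator of $(Y,D)$. Write $\mu$ for the posterior at $\mathrm{tok}(y)$, and $\sigma(y)=\mathbb E_\mu\sum_i\xi(A^i,y^i)$.

When clock $0$ rings, Jensen's inequality and Taylor's theorem give

$$\phi(y+2hg)-\phi(y)\ge\mathbb E_\mu\sum_i\big[\bar\ell(A^i,y^i+2hg^i)-\bar\ell(A^i,y^i)\big]\ge2h|g|^2-CN(h^2+\eta).$$

When token $i$ moves to $y'$, the increment of $\phi$ is at least $\psi_i(y')-2\eta$, where

$$\psi_i(y')=\log\mathbb E_\mu e^{\ell(A^i,y')-\ell(A^i,y^i)}.$$

We have $\psi_i(y^i)=0$, $\Omega\psi_i(y^i)=\mathbb E_\mu\xi(A^i,y^i)-|g^i|^2$ and $|\Omega^2\psi_i|\le C$. The expected increment is therefore at least $h\,\Omega\psi_i(y^i)-C(h^2+\eta)$. Summing over all clocks,

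$$\mathcal A\phi\ge h(\sigma+|g|^2)-CN(h^2+\eta).$$

Put $\Gamma=\mathbb E|g(Y_\tau)|^2\le CN$. Dynkin's formula, (8) and $nh=\delta$ yield

$$\mathbb E\phi(Y_\tau)\ge\mathbb E\phi(Y_0)+\delta\,\mathbb E\sigma(Y_\tau)+\delta\Gamma-CN(\delta^2+n\eta).\tag{16}$$

**Step 5: entropy spent on the return trip.** Put $b=\delta D/(2h)$. Clock $0$ adds $\delta g$ to $b$, and clock $i$ multiplies $b^i$ by $e^{-h}(1-\delta)$. Hence

$$\mathcal A|b|^2\le2\delta\langle b,g\rangle+\delta^2|g|^2-(2\delta-\delta^2)|b|^2.$$

Since $b_0=0$, Dynkin's formula and (8) give $\mathbb E|b_\tau|^2=\delta^{-2}\,\mathbb E(\mathcal A|b|^2)_\tau$. Rearranging, $2\mathbb E|b_\tau|^2\le2\mathbb E\langle b_\tau,g(Y_\tau)\rangle+\delta\Gamma$. It follows that

$$\mathbb E|b_\tau|^2\le(1+\delta)\Gamma,\qquad \mathbb E\sum_i|D_\tau^i|\le CN\delta^2.\tag{17}$$

The process $\widetilde Y=Y-D$ does not move when clock $0$ rings. When clock $i$ rings, it takes an $O_h$ step whose mean is shifted by $e^{-h}\delta D^i$. The KL cost of this shift is

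$$\frac{\delta^2|D^i|^2}{2(e^{2h}-1)}\le h|b^i|^2.$$

Given the clocks, $D$ is a function of the past of $\widetilde Y$, and unshifted steps preserve $\gamma$. The chain rule, convexity, (8) and (17) therefore give

$$\mathrm{KL}(\mathrm{law}(\widetilde Y_\tau)\|\gamma)\le\mathrm{KL}(\mathrm{law}(Y_0)\|\gamma)+\delta\Gamma+CN\delta^2.\tag{18}$$

**Step 6: cancellation.** For the analysis only, draw a new sequence $A'$ from the posterior at $\mathrm{tok}(Y_\tau)$. Then $\Xi(Y_\tau,A')=\mathbb E\sigma(Y_\tau)$. The posterior satisfies $\mathrm{KL}(\mu\|\pi)=\mathbb E_\mu\sum_i\bar\ell-\phi$. By convexity of KL, the Lipschitz bounds on $\ell$ and $\xi$, and (17),

$$\Psi(\widetilde Y_\tau,A')\le\mathrm{KL}(\mathrm{law}(\widetilde Y_\tau)\|\gamma)-\mathbb E\phi(Y_\tau)+\delta\,\mathbb E\sigma(Y_\tau)+CN(\delta^2+\eta).$$

Insert (16) and (18). Both $\delta\Gamma$ and $\delta\,\mathbb E\sigma$ cancel. By (14) and (15), one full cycle thus increases $\Psi$ by at most $CN(\delta^2+n\eta)$.

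Initially, take $A\sim\pi$ independent of $Y$, so that $\Psi_0=0$. At the end, $\mathcal G_1\le\Psi_1+CN\delta$. A last application of (14) gives

$$\frac1N\mathrm{KL}(\widehat p\|p_{\beta_\star})\le C(J\delta^2+Jn\eta+\delta)\le C\Big(\frac1k+\frac{k^7}Q\Big).\qquad\square$$

### B.6 Proof of Corollary 2

Enlarge $C$ if necessary so that $\eta\le\varepsilon$, and draw $A\sim\mu_X$. The KL divergence of $(X,A)$ from the model's joint law equals $\mathrm{KL}(\widehat p\|p_{\beta_\star})\le\varepsilon N$. Data processing gives the bound on $\mathrm{law}(A)$.

Let $Z_\beta(a)=\int_{[0,1]^m}e^{-\beta|z-e_a|^2}dz$. Contracting the cube toward $e_a$ by the factor $1/\sqrt2$ shows that $Z_{\beta/2}(a)\le2^{m/2}Z_\beta(a)$. After rounding,

$$\sum_bP_{\beta_\star}(a,b)e^{\beta_\star d(a,b)/2}\le e^\eta2^{m/2}.$$

The Gibbs variational inequality now gives

$$\frac{\beta_\star}2\,\mathbb E\sum_id(X^i,A^i)\le N\Big(\varepsilon+\eta+\frac m2\log2\Big),$$

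which is the stated distance bound. The transport bound follows from the Cauchy–Schwarz inequality and the triangle inequality through $\mathrm{law}(A)$. □
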